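\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\OP}{OP}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sa}{\mathcal{S}}

\title{Ray Criteria for the Nonemptiness and Boundedness of Solution Sets of Nonconvex Weakly Homogeneous Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
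For two classes of nonconvex weakly homogeneous optimization problems, we show that the nonemptiness and boundedness of the solution set is decided on the rays whose directions lie in the kernel. The first class is defined by forbidding one five-point pattern on lines. It contains both cases treated by Hieu (trivial kernel, pseudoconvex objective), as well as piecewise cubic and cubic fractional programs. No weaker prohibition of an alternating pattern suffices. In the second class, the constraint set is polyhedral and the objective function, weakly homogeneous of degree $\alpha$, is cubic along the kernel and otherwise arbitrary. The criterion is valid for this class exactly when $\alpha\notin(3,6]$. We apply the results to linearly parametric problems.
\end{abstract}

\section{Introduction}

Weak homogeneity originates in the work of Gowda and Sossa \cite{GS} on variational inequalities. Hieu \cite{H20} adapted it to the minimization of a function $f$ over a closed set $K$, and attached to such a problem a cone called its \emph{kernel}. He showed that a trivial kernel forces the solution set to be nonempty and bounded \cite[Theorem 4.1]{H20}. For a non-trivial kernel, he characterized this property when $K$ is convex and $f$ is pseudoconvex \cite[Theorem 4.2]{H20}.

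Beyond pseudoconvexity, a characterization by directions is known for quasiconvex functions \cite{FFV}, and a sufficient condition for $e$-quasiconvex ones \cite{AL}. On a polyhedron, a quadratic function either attains its infimum or is unbounded from below on a ray \cite{FW,Eaves}; Perold \cite{Perold} gave more general conditions for this alternative. It also holds for cubic polynomials, by \cite{ABS,Klatte} and \cite[Theorem 5.2]{BDH}. Recently, Lee, Li, and Pham \cite[Lemma 3.1]{LLiP} proved that a finite infimum over a polyhedron is attained by the sum of a quadratic polynomial and a continuous function of some of the variables that grows superquadratically in them. There are also characterizations of a different nature. They involve unbounded sequences \cite{Aus,Penot} or, for semi-algebraic data, the branches of the tangency variety \cite{Pham,LLP}, and they do not tell when rays suffice.

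We prove that rays in kernel directions suffice for two classes of problems. Our first criterion (Theorem \ref{thm:W}) assumes only that the sublevel sets avoid a W-shaped pattern on lines almost parallel to a kernel vector. Both theorems of \cite{H20} are special cases. The criterion also covers nonconvex constraint sets and nonsmooth objective functions that are neither quasiconvex nor semi-algebraic.

Our second criterion (Theorem \ref{thm:cubic}) concerns polyhedral constraints and functions that are cubic along the kernel. A typical one is $c(x)+g(Ax)$, where $c$ is a cubic polynomial and $g$ may have any number of local minima. The answer depends on the degree $\alpha$ of weak homogeneity: the criterion holds for $\alpha\le 3$ and for $\alpha>6$, and it fails for every $\alpha\in(3,6]$. No such gap occurs when $c$ is quadratic. To our knowledge, both criteria are new.

Section \ref{sec:pre} fixes the notation and records an expansion of sequences in a polyhedron. Section \ref{sec:rays} shows how to find rays in unbounded sublevel sets. The two criteria and the examples proving their sharpness are in Section \ref{sec:main}. Sections \ref{sec:lin} and \ref{sec:usc} deal with solvability and stability under linear perturbations.

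\section{Preliminaries}\label{sec:pre}

The asymptotic cone $S^\infty$ of $S\subset\R^n$ consists of all limits of sequences $x^k/s_k$ with $x^k\in S$ and $s_k\to+\infty$. If $S$ is closed and convex, then $S+S^\infty=S$. A \emph{ray} is a set $x+\R_+v$ with $v\ne0$.

Let $K\subset\R^n$ be closed and unbounded, and let $f:K\to\R$ be continuous. We write $\OP(K,f)$ for the problem of minimizing $f$ on $K$, and $\Sol(K,f)$ for its solution set. As in \cite{H20}, $f$ is \emph{weakly homogeneous of degree $\alpha>0$ relative to $K$} if $f(x)-f^\infty(x)=o(\|x\|^\alpha)$ as $\|x\|\to\infty$ in $K$, for some $f^\infty$ that is continuous and positively homogeneous of degree $\alpha$ on a closed cone containing $K$. In that case,
\begin{equation}\label{eq:lim}
x^k\in K,\quad s_k\to+\infty,\quad x^k/s_k\to v\quad\Longrightarrow\quad f(x^k)/s_k^\alpha\to f^\infty(v).
\end{equation}
The \emph{kernel} of the problem is $\K=\K(K,f):=\Sol(K^\infty,f^\infty)$. If it is empty, then $f^\infty$ takes a negative value on $K^\infty$, and $f$ is unbounded from below by \eqref{eq:lim}. We therefore make the following standing assumptions: \emph{$K$ is closed and unbounded, $f$ is continuous and weakly homogeneous of degree $\alpha$ relative to $K$, and $\K\ne\emptyset$.}

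Then $f^\infty\ge0$ on $K^\infty$, and $\K=\{v\in K^\infty:f^\infty(v)=0\}$. By \eqref{eq:lim}, the sublevel sets $S_\lambda:=\{x\in K:f(x)\le\lambda\}$ satisfy
\begin{equation}\label{eq:sub}
S_\lambda^\infty\subset\K .
\end{equation}
A \emph{kernel ray} is a ray $x+\R_+v\subset K$ with $v\in\K$. Both of our criteria use the condition
\begin{description}
\item[\rm(R)] \emph{There is $x^0\in K$ such that every kernel ray contains a point $x$ with $f(x)>f(x^0)$.}
\end{description}

\begin{remark}\label{rmk:nec}
If $\Sol(K,f)$ is nonempty and bounded, then (R) holds with any solution as $x^0$. Condition (R) also holds if $f$ is unbounded from above on every kernel ray.
\end{remark}

For an integer $N\geq1$ and a number $M>1$, put
$$T=\{t\in\R^N_+:\ t_i\ge Mt_{i+1}\ \text{ for } 1\le i<N\}.$$
The next lemma repeats the normalization argument until nothing is left. Expansions of this kind are well known; see, e.g., \cite{DST}.

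\begin{lemma}\label{lm:exp}
Let $K$ be a polyhedron and $\{x^k\}\subset K$. After passing to a subsequence, there are integers $1\le e\le N$, a number $M>1$, a linear map $X(t)=\sum_{i=1}^Nt_iv^i$, and points $t^k\in T$ with positive coordinates such that:
\begin{description}
\item[\rm(a)] $x^k=X(t^k)$, $t^k_e=1$, and $t^k_{i+1}/t^k_i\to0$ for $1\le i<N$;
\item[\rm(b)] for $t\in T$, one has $X(t)\in K$ if $t_e=1$, and $X(t)\in K^\infty$ if $t_e=0$.
\end{description}
If $\{x^k\}$ is bounded, then $e=1$. If $\|x^k\|\to\infty$, then $e\ge2$, $x^k/\|x^k\|\to v^1$, and $t_1^k/\|x^k\|\to1$.
\end{lemma}

\begin{proof}
The following step applies to any sequence of nonzero vectors $z^k$. Pass to a subsequence with $z^k/\|z^k\|\to v$ and split off the term $\tau_kv$, where $\tau_k=\langle z^k,v\rangle$. Then $\tau_k/\|z^k\|\to1$. The remainders $z^k-\tau_kv$ are $o(\tau_k)$, and they span a space of smaller dimension than the $z^k$ do.

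Start from $x^k$. While the remainder is unbounded, pass to a subsequence whose norms tend to infinity and apply the step. After $e-1\le n$ steps the remainder is bounded, and we may assume that it converges to some $v^e$, possibly zero. Subtract $v^e$ and put $t_e^k=1$. Then continue to apply the step until the remainder vanishes along a subsequence. This gives (a).

Let $\langle a,x\rangle\le b$ be one of the finitely many inequalities defining $K$. The linear form $bt_e-\langle a,X(t)\rangle$ is non-negative at every $t^k$. By (a), its first nonzero coefficient, if there is one, is positive. Hence the form is non-negative on $T$ when $M$ is large, which gives (b). Finally, $t^k\in T$ for large $k$.
\end{proof}

\section{Properties of Unbounded Sublevel Sets}\label{sec:rays}

An unbounded closed convex set contains a ray. This section provides two nonconvex counterparts of that fact.

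\begin{definition}
Let $S\subset\R^n$ and let $P$ be a convex set. A \emph{W of $S$ in $P$} consists of five distinct points $z^1,\dots,z^5\in P$, lying in this order on a line, such that
$$z^2,z^4\in S,\qquad z^1,z^3,z^5\notin S.$$
Its \emph{direction} is $(z^5-z^1)/\|z^5-z^1\|$.
\end{definition}

\begin{proposition}\label{prop:W}
Let $S$ be a closed subset of a polyhedron $P$, and let $\Omega$ be an open set containing the unit vectors of $S^\infty$. Assume that $S$ has no W in $P$ with direction in $\Omega$. If $S$ contains no ray, then $S$ is bounded.
\end{proposition}

\begin{proof}
As in \cite{FW}, we use induction on $\dim P$. The case $\dim P=0$ is trivial. For each proper face $G$ of $P$, the pair $(S\cap G,G)$ satisfies the assumptions. Hence the intersection $B$ of $S$ with the relative boundary of $P$ is compact, possibly empty.

There is $\rho>0$ such that no segment contained in $S$ joins a point of $B$ to a point of norm at least $\rho$. Otherwise we could find segments $[b^k,p^k]\subset S$ with $b^k\to b$, $\|p^k\|\to\infty$, and $(p^k-b^k)/\|p^k-b^k\|\to w$. The closed set $S$ would then contain $b+\R_+w$.

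This has the following consequence:
\begin{equation}\label{eq:exit}
(p+\R_+w)\cap(P\setminus S)\ne\emptyset
\end{equation}
whenever $p\in S$, $\|p\|\ge\rho$, and $w\neq0$ is parallel to the affine hull of $P$. Indeed, $(p+\R_+w)\cap P$ is either a ray or a segment from $p$ to the relative boundary of $P$. In neither case can it lie in $S$.

Suppose that $S$ is unbounded. Fix $p\in S$ with $\|p\|\ge\rho$, and choose $q^k\in S$ such that $\|q^k\|\to\infty$ and $w^k:=(q^k-p)/\|q^k-p\|$ converges to some $v$. Then $v\in S^\infty$, so $w^k\in\Omega$ and $\|q^k\|\ge\rho$ for large $k$. By \eqref{eq:exit}, there are points $z^1\in p-\R_+w^k$ and $z^5\in q^k+\R_+w^k$ in $P\setminus S$. A point $z^3\in[p,q^k]\setminus S$ would give the forbidden W formed by $z^1,p,z^3,q^k,z^5$. Thus $[p,q^k]\subset S$ for large $k$. In the limit we obtain $p+\R_+v\subset S$, a contradiction.
\end{proof}

The second counterpart concerns the following functions.

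\begin{definition}\label{def:cubic}
We say that $f$ is \emph{cubic along the kernel} if there are a linear subspace $L\supset\K$ and a polynomial $c$ on $\R^n$ of degree at most three such that
$$f(x)-f(y)=c(x)-c(y)\quad\text{for all } x,y\in K\text{ with } x-y\in L.$$
\end{definition}

\begin{remark}
This holds if $\K=\{0\}$ (take $L=\{0\}$), and if $f$ is a cubic polynomial (take $L=\R^n$). It holds with $L=\ker A$ if $f(x)=c(x)+g(Ax)$, where $g$ is weakly homogeneous of degree $\alpha>3$ on the whole space and $g^\infty$ is positive off the origin.

It also holds if $f\in C^1(\R^n)$ and $\langle\nabla f(\cdot),v\rangle$ is a polynomial of degree at most two for each $v\in\K$. In this case, let $\pi$ be the orthogonal projection onto $L=\operatorname{span}\K$ and take
$$c(x)=f(x)-f(x-\pi x)=\int_0^1\langle\nabla f(x-\pi x+s\pi x),\pi x\rangle\,ds.$$
\end{remark}

We write a cubic form on $\R^N$ as $\Theta(t)=\sum_\mu a_\mu t^\mu$, where $\mu=(\mu_1,\mu_2,\mu_3)$ runs over the triples with $1\le\mu_1\le\mu_2\le\mu_3\le N$, and $t^\mu=t_{\mu_1}t_{\mu_2}t_{\mu_3}$. Put $\supp\Theta=\{\mu:a_\mu\ne0\}$. We say that $\nu$ \emph{precedes} $\mu$ if $\nu\ne\mu$ and $\nu\le\mu$ componentwise. For the points $t^k$ of Lemma \ref{lm:exp}, this implies $(t^k)^\mu=o((t^k)^\nu)$. A triple in $\supp\Theta$ is \emph{leading} if no triple in $\supp\Theta$ precedes it. Finally, $s_r(\mu)$ denotes the number of entries of $\mu$ that are at most $r$.

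\begin{lemma}\label{lm:sign}
If a cubic form $\Theta$ is non-negative on $T$, then each of its leading triples has a positive coefficient.
\end{lemma}

\begin{proof}
Let $\mu=(i,j,l)$ be leading. Put $b_p=3$ for $p\le i$, $b_p=1$ for $i<p\le j$, and $b_p=0$ for $p>j$. For $\tau\ge1$, define $t\in T$ by $t_p=M^{-p}\tau^{b_p}$ for $p\le l$, and $t_p=0$ for $p>l$. Then $t^\nu=0$ if $\nu_3>l$. Otherwise $t^\nu$ is a positive constant times $\tau^{2s_i(\nu)+s_j(\nu)}$.

For $\nu=\mu$, the exponent is at least $4$. Any other $\nu\in\supp\Theta$ with $\nu_3\le l$ has $\nu_1>i$ or $\nu_2>j$. In the first case $s_i(\nu)=0$, and in the second $s_i(\nu)\le s_j(\nu)\le1$. So its exponent is at most $3$. Hence $\Theta(t)$ has the sign of $a_\mu$ for large $\tau$.
\end{proof}

\begin{proposition}\label{prop:cubic}
Assume that $K$ is a polyhedron, $f$ is cubic along the kernel, $\alpha\notin(3,6]$, and $f$ is bounded from below on every kernel ray. Let $x^k\in K$ satisfy $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v\in\K$. Then, along a subsequence, one of the following holds:
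\begin{description}
\item[\rm(a)] $\liminf f(x^k)/\|x^k\|>0$;
\item[\rm(b)] there is $y\in K$ such that $f$ is constant on $y+\R_+v$ and $f(y)\le\liminf f(x^k)$.
\end{description}
\end{proposition}

\begin{proof}
Take $L$ and $c$ from Definition \ref{def:cubic} and apply Lemma \ref{lm:exp}. Then $v^1=v\in L$. Let $m$ be the largest index smaller than $e$ such that $v^1,\dots,v^m\in L$. Denote the homogeneous components of $c$ by $c_0,\dots,c_3$, and define the cubic form
\begin{equation}\label{eq:Phi}
\Phi(t)=\sum_{d=0}^3t_e^{3-d}c_d(X(t)).
\end{equation}
Let $\Psi=\sum a_\mu t^\mu$ be the sum of those terms of $\Phi$ that contain at least one of $t_1,\dots,t_m$. If $t,t'\in T$ differ only in the first $m$ coordinates and $t_e=1$, then
\begin{equation}\label{eq:diff}
f(X(t))-f(X(t'))=\Psi(t)-\Psi(t').
\end{equation}
Put
$$\rho_k=t^k_{m+1},\qquad E_k=\max\{(t^k)^\nu:\nu\in\supp\Psi\},$$
with $E_k=0$ if $\Psi=0$.

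\medskip
\emph{Step 1: the information carried by rays.} For $t\in T$, $1\le r\le m$, and $\tau\ge1$, let
$$t[r,\tau]=(\tau t_1,\dots,\tau t_r,t_{r+1},\dots,t_N)\in T.$$
We claim that $\tau\mapsto\Psi(t[r,\tau])$ is bounded from below on $[1,\infty)$ if $t_e>0$ or $\alpha\le3$.

If $t_e>0$, we may assume by homogeneity that $t_e=1$. Then $X(t[r,\tau])=X(t)+(\tau-1)w$, where $w=\sum_{p\le r}t_pv^p\in K^\infty$ by Lemma \ref{lm:exp}(b). The function $f$ is bounded from below on $X(t)+\R_+w$, by assumption if $w\in\K$ and by \eqref{eq:lim} otherwise. The claim follows from \eqref{eq:diff}.

Now let $t_e=0$ and $\alpha\le3$. The vectors $z=X(t)$ and $z_\tau=X(t[r,\tau])$ lie in $K^\infty$, and $z_\tau-z\in L$. For fixed $x\in K$ and all $s>0$, it follows that
$$f(x+sz_\tau)-f(x+sz)=c(x+sz_\tau)-c(x+sz).$$
Divide by $s^3$ and let $s\to\infty$. The right-hand side tends to $c_3(z_\tau)-c_3(z)=\Psi(t[r,\tau])-\Psi(t)$. The left-hand side tends to $0$ if $\alpha<3$, and to $f^\infty(z_\tau)-f^\infty(z)\ge-f^\infty(z)$ if $\alpha=3$. This proves the claim.

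\medskip
\emph{Step 2: negative leading terms.} Suppose that $\mu=(i,j,l)$ is a leading triple of $\Psi$ with $a_\mu<0$. We show that
\begin{equation}\label{eq:neg}
\alpha>3,\qquad m<l<e,\qquad (t^k)^\mu\le E_k^{1/2}\max\{E_k^{1/3},\rho_k\}\,\rho_k .
\end{equation}
Note that $i\le m$. Put $q=l$ if $\alpha\le3$, and $q=\max\{l,e\}$ if $\alpha>3$. We first prove that
\begin{equation}\label{eq:witness}
\text{if } i\le r\le m,\text{ then some }\nu\in\supp\Psi\text{ has }\nu_3\le q\text{ and }s_r(\nu)>s_r(\mu).
\end{equation}
Assume that this fails for some $r$. Let $\Theta$ be the sum of the terms $a_\nu t^\nu$ of $\Psi$ with $\nu_3\le q$ and $s_r(\nu)=s_r(\mu)$. Take $t\in T$ with $t_q>0$ and $t_p=0$ for $p>q$. Then $\Psi(t[r,\tau])$ is a polynomial in $\tau$ of degree at most $s_r(\mu)$, and the coefficient of $\tau^{s_r(\mu)}$ is $\Theta(t)$. Step 1 applies, because $\alpha>3$ implies $q\ge e$ and hence $t_e>0$. Since $s_r(\mu)\ge1$, we get $\Theta(t)\ge0$. The form $\Theta$ depends only on $t_1,\dots,t_q$, so by continuity it is non-negative on $T$. But $\mu$ is a leading triple of $\Theta$, which contradicts Lemma \ref{lm:sign}. Thus \eqref{eq:witness} holds.

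We use \eqref{eq:witness} three times.
\begin{itemize}
\item The choice $r=i$ gives $\nu\ne\mu$ with $\nu_1\le\nu_2\le i$ and $\nu_3\le q$. As $\nu$ does not precede $\mu$, we have $\nu_3>l$. Hence $q>l$, which means that $\alpha>3$ and $l<e=q$. Moreover, $E_k\ge(t^k)^\nu\ge(t_i^k)^2t^k_e=(t^k_i)^2$.
\item The choice $r=l$ is impossible, since $s_l(\mu)=3$. Hence $l>m$ and $t^k_l\le\rho_k$.
\item If $j\le m$, the choice $r=j$ gives $\nu$ with $\nu_3\le j$, so $E_k\ge(t_j^k)^3$. If $j>m$, then $t_j^k\le\rho_k$.
\end{itemize}
Multiplying the bounds for $t_i^k$, $t_j^k$, and $t_l^k$ yields \eqref{eq:neg}.

\medskip
\emph{Step 3: a lower bound for $f(x^k)$.} Define $\hat t^k\in T$ by $\hat t^k_p=M^{m+1-p}\rho_k$ for $p\le m$, and $\hat t_p^k=t_p^k$ for $p>m$. Put $y^k=X(\hat t^k)\in K$. Since $\hat t^k_p/t^k_p\to0$ for $p\le m$, we have $\Psi(\hat t^k)=o(E_k)$. By \eqref{eq:diff},
\begin{equation}\label{eq:compare}
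f(x^k)=f(y^k)+\Psi(t^k)+o(E_k).
\end{equation}
The non-leading terms of $\Psi(t^k)$ are $o(E_k)$. Suppose that the leading terms with negative coefficients are also $o(E_k)$. If $\Psi\ne0$, the maximum $E_k$ is then attained, for large $k$, at a leading triple with a positive coefficient. So, whether or not $\Psi=0$, there is $\delta>0$ such that
\begin{equation}\label{eq:lower}
f(x^k)\ge f(y^k)+\delta E_k\quad\text{for large }k.
\end{equation}
Define $\bar t\in T$ by $\bar t_p=M^{e-p}$ for $p\le e$, and $\bar t_p=0$ for $p>e$. Put $y=X(\bar t)\in K$. There are two cases.

\emph{Case $m+1=e$.} By \eqref{eq:neg}, there is no negative leading term, so \eqref{eq:lower} holds. Also $y^k\to y$.

\emph{Case $m+1<e$.} Here $\rho_k\to\infty$ and $v^{m+1}\notin L$. The vectors $y^k/\rho_k$ converge to $\sum_{p\le m+1}M^{m+1-p}v^p$, which lies outside $L$ and hence outside $\K$. By \eqref{eq:lim}, $f(y^k)/\rho_k^\alpha$ has a positive limit. If there is no negative leading term, then \eqref{eq:lower} holds. If $E_k/\rho_k^6\to\infty$, then \eqref{eq:lower} holds as well, because the bound in \eqref{eq:neg} is eventually $E_k^{5/6}\rho_k=o(E_k)$. In the remaining situation $\alpha>3$, and therefore $\alpha>6$. Along a subsequence we then have $E_k=O(\rho_k^6)=o(f(y^k))$, and \eqref{eq:compare} gives $f(x^k)\ge\frac12f(y^k)+E_k$ for large $k$. In all three situations, $f(x^k)\to+\infty$.

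In both cases we conclude that $\liminf f(x^k)\ge f(y)$, and that $f(x^k)\ge\delta E_k-C$ for large $k$ with constants $\delta,C>0$. If $\supp\Psi$ contains a triple $(1,j,l)$ with $l\le e$, then $E_k\ge t_1^k$, and (a) follows. If it contains none, then $\Psi(\bar t[1,\tau])$ does not depend on $\tau$. By \eqref{eq:diff}, $f$ is constant on $y+\R_+v$, and (b) follows.
\end{proof}

\section{Nonemptiness and Boundedness of Solution Sets}\label{sec:main}

We begin with the hypothesis that replaces the convexity of $K$ and the pseudoconvexity of $f$.

\begin{definition}\label{def:Wfree}
The problem $\OP(K,f)$ is \emph{W-free near its kernel} if, for every $\lambda\in\R$, there are finitely many polyhedra $P_i$ covering $S_\lambda$ up to a bounded set, and an open set $\Omega$ containing the unit vectors of $\K$, such that $S_\lambda$ has no W in any $P_i$ with direction in $\Omega$.
\end{definition}

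\begin{theorem}\label{thm:W}
Let $\OP(K,f)$ be W-free near its kernel. Then $\Sol(K,f)$ is nonempty and bounded if and only if {\rm(R)} holds. Moreover, $f$ is coercive on $K$ if and only if it is unbounded from above on every kernel ray.
\end{theorem}

\begin{proof}
By \eqref{eq:sub}, every ray in $S_\lambda$ is a kernel ray, and $\Omega$ contains the unit vectors of $(S_\lambda\cap P_i)^\infty$. Applying Proposition \ref{prop:W} to each $S_\lambda\cap P_i$, we see that $S_\lambda$ is bounded if and only if it contains no kernel ray. This proves the statement on coercivity. If (R) holds, then $S_{f(x^0)}$ is nonempty and compact, so $\Sol(K,f)$ is nonempty and bounded. The converse is Remark \ref{rmk:nec}.
\end{proof}

The next proposition indicates the scope of the theorem.

\begin{proposition}\label{prop:classes}
The problem $\OP(K,f)$ is W-free near its kernel in each of the following cases:
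\begin{description}
\item[\rm(a)] $\K=\{0\}$;
\item[\rm(b)] $K$ is convex and $f$ is quasiconvex on $K$;
\item[\rm(c)] $K$ is a finite union of polyhedra, on each of which $f$ has one of the following properties:
\begin{itemize}
\item it is quasiconvex or quasiconcave;
\item it has a non-positive fourth derivative along every open segment;
\item it equals $p/q$, where $p,q$ are polynomials of degree at most three and $q>0$;
\end{itemize}
\item[\rm(d)] $f$ is affine and $K=\{x\in P:p(x)\le0\}$, where $P$ is a polyhedron and $p$ is a polynomial of degree at most three.
\end{description}
\end{proposition}

\begin{proof}
In (a), take $P_1=\R^n$ and $\Omega=\emptyset$. In the other cases take $\Omega=\R^n$. In (b), $S_\lambda$ is convex, so $P_1=\R^n$ works.

In (c), use the given polyhedra $P_i$. If $f$ is quasiconvex or quasiconcave on $P_i$, then $P_i\cap S_\lambda$ or $P_i\setminus S_\lambda$ is convex, which excludes a W. For the other two properties, let $\varphi$ be the restriction of $f-\lambda$, respectively $p-\lambda q$, to a segment. At the points $\tau_1<\dots<\tau_5$ of a W, we would have $\varphi(\tau_j)>0$ for odd $j$ and $\varphi(\tau_j)\le0$ for even $j$. The divided difference
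$$\sum_{j=1}^5\frac{\varphi(\tau_j)}{\prod_{l\ne j}(\tau_j-\tau_l)}$$
would then be positive. But it equals $\varphi^{(4)}(\xi)/24\le0$ for some $\xi\in(\tau_1,\tau_5)$.

In (d), take $P_1=\{x\in P:f(x)\le\lambda\}$ and apply the last argument to $p$.
\end{proof}

\begin{remark}
Theorem \ref{thm:W} contains both criteria of \cite{H20}. If $\K=\{0\}$, there is no kernel ray, and we obtain \cite[Theorem 4.1]{H20}.

Now let $K$ be convex, let $\K\neq\{0\}$, and let $f$ be differentiable and quasiconvex on $K$, for instance pseudoconvex. The condition in \cite[Theorem 4.2]{H20} is that each nonzero $v\in\K$ admits $y\in K$ with $\langle\nabla f(y),v\rangle>0$. By compactness, finitely many points $y$ serve all $v$. Let $x^0$ be one of them with the least value of $f$. Given a kernel ray $x+\R_+v$ and the corresponding $y$, we have $\langle\nabla f(y),x+tv-y\rangle>0$ for large $t$. Quasiconvexity gives $f(x+tv)>f(y)\ge f(x^0)$, so (R) holds. Conversely, (R) implies the condition of \cite{H20} by the mean value theorem on $x^0+\R_+v$.
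\end{remark}

\begin{example}\label{ex:W}
Let $K=\R^2_+$, $2<\gamma<3$, $a,b\in\R$, and
$$f(x)=x_2(x_1-x_2)^2+x_2^\gamma+ax_1x_2+bx_1+\sqrt{x_1}.$$
Here $\alpha=3$ and $\K=\R_+(1,0)\cup\R_+(1,1)$. The function is not quasiconvex, since $f(2s,0)$ and $f(2s,2s)$ are $o(s^3)$ while $f(2s,s)\sim s^3$. It is not semi-algebraic if $\gamma$ is irrational. Its fourth derivative along every open segment in $K$ is non-positive.

The function tends to $+\infty$ on each kernel ray that does not lie in the $x_1$-axis, and it equals $bx_1+\sqrt{x_1}$ on that axis. By Theorem \ref{thm:W}, $\Sol(K,f)$ is nonempty and bounded exactly when $b\ge0$.
\end{example}

Neither the pattern nor the polyhedrality in Definition \ref{def:Wfree} can be relaxed.

\begin{example}\label{ex:sharpW}
(i) Let $K=\R^2$ and $f(x)=x_1^2+(x_1x_2-1)^2$. The only rays on which $f$ is bounded from above lie in the line $x_1=0$, where $f=1$. So (R) holds with $x^0=(\frac12,2)$. However, the infimum $0$ is not attained.

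The fourth derivative of $f$ along any line is non-negative. Hence no sublevel set shows the pattern \emph{in, out, in, out, in} on a line. Every alternating pattern either contains this one or is contained in the pattern of a W. Thus, among the prohibitions of a single alternating pattern, that of the W is the weakest under which Theorem \ref{thm:W} is true.

(ii) Let $K=\{x\in\R^2:x_2\ge x_1^2\}$ and $f(x)=x_2-x_1^2$, with $\alpha=2$. As $f$ is concave, no $S_\lambda$ has a W in the convex set $K$. Moreover, $f\to+\infty$ on every ray in $K$. Yet $\Sol(K,f)$ is a parabola.
\end{example}

Our second criterion places no restriction on the oscillation of $f$ across the subspace $L$. It also characterizes solvability alone.

\begin{theorem}\label{thm:cubic}
Assume that $K$ is a polyhedron, $f$ is cubic along the kernel, and $\alpha\notin(3,6]$. Then:
\begin{description}
\item[\rm(a)] $\Sol(K,f)$ is nonempty if and only if $f$ is bounded from below on every kernel ray;
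\item[\rm(b)] $\Sol(K,f)$ is nonempty and bounded if and only if {\rm(R)} holds;
\item[\rm(c)] $f$ is coercive on $K$ if and only if it is unbounded from above on every kernel ray. In this case, $f(x)\ge\delta\|x\|^{\min\{1,\alpha\}}-C$ on $K$ for some $\delta,C>0$.
\end{description}
For every $\alpha\in(3,6]$, there is a problem satisfying the other assumptions for which {\rm(a)}, {\rm(b)}, and {\rm(c)} all fail.
\end{theorem}

\begin{proof}
The three conditions on rays are clearly necessary. For their sufficiency, note that $t\mapsto f(x+tv)$ is a polynomial on every kernel ray. So it is constant or tends to $\pm\infty$.

(a) Let $\{x^k\}$ be a minimizing sequence. Any cluster point of it is a solution. If there is none, we may assume that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$, where $v\in\K$ by \eqref{eq:sub}. Alternative (a) of Proposition \ref{prop:cubic} is impossible, since $f(x^k)$ is bounded from above. Alternative (b) gives a kernel ray contained in $\Sol(K,f)$.

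(b) Under (R), $f$ cannot tend to $-\infty$ on a kernel ray, because a tail of that ray would violate (R). So $\Sol(K,f)\ne\emptyset$ by (a). If this set were unbounded, the proof of (a), applied to solutions with $\|x^k\|\to\infty$, would give a kernel ray of solutions. This contradicts (R).

(c) Suppose that $f\to+\infty$ on every kernel ray. Consider $x^k\in K$ with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to v$. If $v\notin\K$, then $f(x^k)/\|x^k\|^\alpha$ has a positive limit. If $v\in\K$, then alternative (a) of Proposition \ref{prop:cubic} holds along a subsequence. Hence $f(x)/\|x\|^{\min\{1,\alpha\}}$ has a positive lower limit as $\|x\|\to\infty$ in $K$, and the estimate follows.

For the last statement, let $K=\R^3_+$, $\alpha>3$, and
\begin{equation}\label{eq:six}
f(x)=2x_1^3+3x_2^2-6x_1x_2x_3+\tfrac12x_3^\alpha .
\end{equation}
Then $\K=\{v\in\R^3_+:v_3=0\}$, and $f$ is cubic along the kernel with $L=\{v:v_3=0\}$. On a kernel ray, the highest term of $f(x+tv)$ is $2v_1^3t^3$ if $v_1>0$, and $3v_2^2t^2$ if $v_1=0$. So $f\to+\infty$ on every kernel ray. On the other hand, if $\alpha\le6$, then
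$$f(s^2,s^3,s)=-s^6+\tfrac12s^\alpha\to-\infty\quad\text{as } s\to+\infty,$$
and the problem has no solution.
\end{proof}

\begin{example}
For $\alpha>6$, Theorem \ref{thm:cubic} shows that the function \eqref{eq:six} has a nonempty and bounded set of minimizers on $\R^3_+$. This remains true after adding any continuous function $g(x_3)=o(x_3^\alpha)$.

The degree three in Definition \ref{def:cubic} cannot be raised to four, however large $\alpha$ is. Indeed, for $\alpha>4$, the function $|x_1|^\alpha+(x_1x_2-1)^2$ on $\R^2$ has the kernel $\{v:v_1=0\}$. It satisfies (R) with $x^0=(\frac12,2)$, and it has no minimizer. Example \ref{ex:sharpW}(ii) shows that the polyhedron $K$ cannot be replaced by an arbitrary closed convex set.
\end{example}

\begin{remark}
The condition in Theorem \ref{thm:cubic}(a) says that, for all $x\in K$ and $v\in\K$, the first nonzero number (if any) among
$$c_3(v),\qquad\langle\nabla^2c(x)v,v\rangle,\qquad\langle\nabla c(x),v\rangle$$
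is positive. For quadratic $f$ this is the criterion of Eaves \cite{Eaves}. For cubic $f$, part (a) is the known result of \cite{ABS,Klatte,BDH}; the structure of sets of minimizers of cubics is studied in \cite{AZ,ADH}.

If $\deg c\le2$, every term of \eqref{eq:Phi} contains $t_e$, so \eqref{eq:neg} excludes negative leading terms. The restriction on $\alpha$ was used only in their presence. Hence Theorem \ref{thm:cubic}(a)--(c) then holds for all $\alpha>0$, in agreement with \cite[Lemma 3.1]{LLiP}.
\end{remark}

\section{Linearly Parametric Optimization Problems}\label{sec:lin}

From now on, let $\alpha>1$. The functions $f_u=f+\langle u,\cdot\rangle$, $u\in\R^n$, then all have the kernel $\K$. Put
\begin{align*}
\Rc&=\{u:\Sol(K,f_u)\ne\emptyset\},\\
\Q&=\{u:f_u\text{ is bounded from below on every kernel ray}\}.
\end{align*}
The set $\Q$ is convex and contains $\Rc$.

\begin{theorem}\label{thm:lin}
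Assume that one of the following holds:
\begin{description}
\item[\rm(i)] $\OP(K,f_u)$ is W-free near its kernel for every $u$;
\item[\rm(ii)] $K$ is a polyhedron, $f$ is cubic along the kernel, and $\alpha\notin(3,6]$.
\end{description}
Then $\inte\Rc=\inte\Q$, and $\Sol(K,f_u)$ is nonempty and bounded for every $u$ in this set. In case {\rm(ii)}, the set $\Rc$ equals $\Q$ and is closed and convex, and $u\in\inte\Rc$ if and only if $f_u\to+\infty$ on every kernel ray.
\end{theorem}

\begin{proof}
Let $u\in\inte\Q$ and let $x+\R_+v$ be a kernel ray. For small $\varepsilon>0$ we have $u-\varepsilon v\in\Q$, so $f_u(x+tv)\ge\varepsilon t\|v\|^2-C$ for some $C$. Thus $f_u\to+\infty$ on every kernel ray. By Theorem \ref{thm:W} or \ref{thm:cubic}, $\Sol(K,f_u)$ is nonempty and bounded. Hence $\inte\Q\subset\Rc\subset\Q$.

In case (ii), $\Rc=\Q$ by Theorem \ref{thm:cubic}(a). On a fixed kernel ray, $f$ is a polynomial. So the vectors $u$ for which $f_u$ is bounded from below on that ray form the empty set, a closed half-space, or $\R^n$. Therefore $\Q$ is closed. Finally, if $f_u\to+\infty$ on every kernel ray, then $f_u\ge\delta\|\cdot\|-C$ on $K$ by Theorem \ref{thm:cubic}(c). Every $u'$ with $\|u'-u\|<\delta$ then belongs to $\Rc$.
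\end{proof}

\begin{remark}
If $f$ is bounded from below, then $\Q$ contains the dual cone $\K^*$. If $K$ is convex and $f$ is convex and differentiable, then (i) holds and $\Q\supset\K^*-\nabla f(K)$. So, under (i) or (ii), the set $\inte\Q$ contains the parameter sets of \cite[Theorems 5.1 and 5.2]{H20}, and it is the largest open set of parameters for which solutions exist. No lower bound on $f$ is needed. For instance, in Example \ref{ex:W}, condition (i) holds and $\Q=\{u:u_1\ge-b\}$ for every $b$.
\end{remark}

\section{Upper Semicontinuity of the Solution Map}\label{sec:usc}

We finish with the map $\Sa(u)=\Sol(K,f_u)$. For polynomial problems with trivial kernel, upper H\"older stability with an unspecified exponent was obtained in \cite{H18}. For cubic programs, Lemma \ref{lm:sign} gives the exact exponent, whatever the kernel and the dimension.

\begin{theorem}
Under the assumptions of Theorem \ref{thm:lin}, $\Sa$ is locally bounded and upper semicontinuous at every $u\in\inte\Q$. If $K$ is a polyhedron and $f$ is a polynomial of degree at most three, then for each such $u$ there is $\kappa>0$ with
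$$\operatorname{dist}(x,\Sa(u))\le\kappa\|u'-u\|^{1/2}\quad\text{for all $u'$ near $u$ and all } x\in\Sa(u').$$
\end{theorem}

\begin{proof}
By Theorem \ref{thm:lin}, $u\in\inte\Rc$, and the first assertion follows by a standard argument. Choose $\varepsilon>0$ such that $\Rc$ contains the $2n$ points obtained by changing one coordinate of $u$ by $\pm2\varepsilon$. Then $f_u\ge2\varepsilon\|\cdot\|_\infty-C$ on $K$ for some $C$. Hence $f_{u'}\ge\varepsilon\|\cdot\|_\infty-C$ whenever $\|u'-u\|_1\le\varepsilon$. Comparison with a fixed feasible point shows that $\Sa$ is locally bounded at $u$. Its graph is closed by the continuity of $f$, so it is upper semicontinuous at $u$.

Suppose that the second assertion fails. Then there are $u^k\to u$ and a bounded sequence $x^k\in\Sa(u^k)$ with
$$d_k:=\operatorname{dist}(x^k,\Sa(u))>k\|u^k-u\|^{1/2}.$$
Put $c=f_u-\min_Kf_u$. Comparing the values of $f_{u^k}$ at $x^k$ and at a nearest point of $\Sa(u)$, we get
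\begin{equation}\label{eq:hold}
0<c(x^k)\le\|u^k-u\|\,d_k\le d_k^3/k^2\to0 .
\end{equation}
Apply Lemma \ref{lm:exp}, now with $e=1$, and define $\Phi$ by \eqref{eq:Phi}. This form is nonzero and non-negative on $T$. By Lemma \ref{lm:sign}, there is $\delta>0$ such that, for large $k$,
$$c(x^k)=\Phi(t^k)\ge\delta\max\{(t^k)^\nu:\nu\in\supp\Phi\}\ge\delta(t^k_l)^3,$$
where $l=\min\{\nu_3:\nu\in\supp\Phi\}$. Since $c(x^k)\to0$, we have $l>1$. Replacing $t^k_l,\dots,t^k_N$ by zero gives a zero of $\Phi$ in $T$ with first coordinate $1$. Its image under $X$ lies in $\Sa(u)$. Hence $d_k=O(t^k_l)$, so $d_k^3=O(c(x^k))$. This contradicts \eqref{eq:hold}.
\end{proof}

\begin{example}
For $K=\R_+$ and $f(x)=x^3$, one has $\Q=\R$ and $\Sa(u)=\{\sqrt{-u/3}\}$ for $u\le0$. So the exponent $1/2$ cannot be improved.
\end{example}

\end{document}
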